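# Electric vehicle charging: sharp error bounds for the diffusion approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Markovian model, due to Aveklouris, Nakahira, Vlasiou and Zwart, of a parking lot for electric vehicles (EVs) with limited space and limited power. Their limit theorem gives convergence to a reflected two-dimensional diffusion, in the Halfin–Whitt regime and on bounded time intervals. We prove that one reflected diffusion approximates the model to within a constant number of vehicles in Wasserstein distance. This holds for every offered load of at least one vehicle, every number of spaces and every power limit. It holds in steady state and, for initial states within the range of equilibrium fluctuations, at all times. The constant depends only on an upper bound for the ratio of the charging rate to the parking rate. In the Halfin–Whitt regime, with well-matched initial states, the exact rate of convergence is $n^{-1/2}$ for the marginals, uniformly over $t\in[0,\infty]$, and $n^{-1/2}\log n$ for paths on bounded intervals.

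## 1 Introduction

A driver who wants to charge an EV needs both a free space and a share of the available power. Aveklouris, Nakahira, Vlasiou and Zwart [1] introduced a queueing model that combines these two constraints. Their main theorem is a functional diffusion limit under square-root staffing, proved in full in [2, Theorem 4.5]. An overloaded regime is treated separately in [2], and fluid models for networks of stations are developed in [3].

These theorems leave a planner with three questions. How large is the error for a given lot? Does the approximation remain valid in steady state? Which regime should be used? To our knowledge, no error bound for the diffusion approximation of this model has been published. We answer the three questions with a single inequality, Theorem 3.1, and then find the exact rate in the theorem of [1].

The closest results concern other queues in steady state. Bounds that are uniform in the load were proved for the one-dimensional Erlang A model by Gurvich, Huang and Mandelbaum [4] and by Braverman, Dai and Feng [5]. The constant in [5], like ours, depends on a ratio of two rates. Multidimensional models without reflection are treated in [6, 7]. The difficulty of bounding derivatives for reflected diffusions is discussed in [8]. Our model is two-dimensional, reflected, and has a drift with a kink.

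We use the generator comparison of [5, 6, 7], but we never bound a third derivative. The third-order error in the number of parked EVs is removed by the exponential fitting of Scharfetter and Gummel [9]. The remaining third-order error is a difference in the number of charged EVs, which we handle by integration by parts for the Markov chain, in the spirit of Bismut's formula [10]. We also use coupling by change of measure [11]. The path estimates adapt Kurtz's strong approximation [12] and the Erdős–Rényi argument on short increments [13].

## 2 Model description

The lot has $K\in\{1,2,\dots\}$ spaces. EVs arrive according to a Poisson process of rate $\lambda$ and are lost if the lot is full. Parking times and charging requirements are independent and exponential, with rates $\mu$ and $\nu$. An EV leaves when its parking time ends, whether or not it is charged.

Let $Q(t)$ be the number of parked EVs, $C(t)$ the number that are fully charged, and $U(t)=Q(t)-C(t)$. When $u$ EVs are uncharged, they share a total power $f(u)$. In [1], $f(u)=\min\{u,M\}$ with $M>0$. We allow any concave, nondecreasing, 1-Lipschitz $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f(u)>0$ for $u>0$.

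Then $Z=(Q,C)$ is a Markov chain on $\{(q,c)\in\mathbb Z^2:0\le c\le q\le K\}$. With $u=q-c$, its jumps $\xi_i$ and rates $r_i$ are as follows.

| $i$ | event | $\xi_i$ | $r_i$ |
|---|---|---|---|
| 0 | arrival (suppressed if $q=K$) | $(1,0)$ | $\lambda$ |
| 1 | end of charging | $(0,1)$ | $\nu f(u)$ |
| 2 | uncharged departure | $(-1,0)$ | $\mu u$ |
| 3 | charged departure | $(-1,-1)$ | $\mu c$ |

Put $N=\min\{\lambda/\mu,K\}$. Let $u^*\in(0,N)$ solve $\mu(N-u^*)=\nu f(u^*)$, and put $m=N-u^*$. The fluid equilibrium is $z^*=(N,m)$.

We use the maximum norm $|\cdot|$ on $\mathbb R^2$ and the distance
$$d_W(Y,Y')=\sup\{|\mathbb Eh(Y)-\mathbb Eh(Y')|:h\text{ is 1-Lipschitz}\}.$$
The time argument $\infty$ denotes the stationary law.

## 3 Main results

All proofs are given in Section 5.

### 3.1 A bound for all loads

Let $\gamma=\log(\lambda/(\mu N))\ge0$. Put $a=\lambda$ if $\gamma=0$, and $a=(\lambda-\mu N)/\gamma$ otherwise. Thus $a$ is the logarithmic mean of $\lambda$ and $\mu N$. Define a diffusion $X$ on the half-plane $\{q\le K\}$ by
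$$dX=b(X)\,dt+dB-(dL,0),\qquad b(q,c)=\big(\lambda-\mu q,\ \nu f(q-c)-\mu c\big).\tag{1}$$
Here $L$ is nondecreasing and increases only when $X_1=K$, and $B$ is a driftless Brownian motion with covariance matrix
$$\Sigma=\begin{pmatrix}2a&\mu m\\ \mu m&2\mu m\end{pmatrix}.$$
We measure the distance from equilibrium by
$$\mathcal E(q,c)=\frac{(q-N)^2}{N}+\frac{(c-m)^2}{m}+\gamma(N-q).$$
The last term is nonnegative, because $\gamma>0$ forces $N=K$.

**Theorem 3.1.** *For every $R>0$ there is a constant $A=A(R)$ with the following property. Let $\nu/\mu\le R$ and $\lambda\ge\mu$, and let $K$ and $f$ be arbitrary. If $Z(0)=X(0)=z_0$, then*
$$d_W(Z(t),X(t))\le A\big(1+(1+\mu t)e^{-\mu t}\mathcal E(z_0)\big)\qquad\text{for all }t\ge0.$$
*Moreover, $X$ has a unique stationary law, and $d_W(Z(\infty),X(\infty))\le A$.*

The processes are not scaled, so the error is counted in vehicles. Lemma 5.3 shows that $\mathbb E\,\mathcal E(Z(\infty))$ is bounded in terms of $R$. The bound is therefore of constant order from typical initial states.

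### 3.2 The Halfin–Whitt regime

Fix $\mu,\nu>0$ and $\beta,\kappa\in\mathbb R$. As in [1], take $f(u)=\min\{u,M_n\}$ and
$$\lambda_n=n(\nu+\mu),\qquad M_n=n+\beta\sqrt n+O(1),\qquad K_n=\lambda_n/\mu+\kappa\sqrt n+O(1).$$
Let $\zeta_n=n^{-1/2}(U_n-n,\ Q_n-\lambda_n/\mu)$. The theorem of [1] states that $\zeta_n\Rightarrow\zeta=(\hat U,\hat Q)$ if the initial states converge, where
$$d\hat U=-\big(\nu(\hat U\wedge\beta)+\mu\hat U\big)dt+d\hat B_1-dY,\qquad d\hat Q=-\mu\hat Q\,dt+d\hat B_2-dY.$$
The Brownian motions have variance $2(\nu+\mu)$ and covariance $\nu+2\mu$ per unit time, and $Y$ is the regulator that keeps $\hat Q\le\kappa$.

**Theorem 3.2.** *Let the initial states be deterministic, with $\zeta_n(0)=\zeta(0)+O(n^{-1/2})$, and fix $T>0$. There is a constant $A$ such that the following hold.*

1. *For all large $n$,*
$$\sup_{t\in[0,\infty]}d_W(\zeta_n(t),\zeta(t))\le \frac A{\sqrt n}.$$
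*For each $t\in(0,\infty]$, $\ \liminf_n\sqrt n\,d_W(\zeta_n(t),\zeta(t))\ge1/4$.*

2. *For all large $n$ there is a coupling with*
$$\mathbb P\Big(\sup_{t\le T}|\zeta_n(t)-\zeta(t)|>\frac{A\log n}{\sqrt n}\Big)\le\frac An.$$
*Under every sequence of couplings,*
$$\mathbb P\Big(\sup_{t\le T}|\zeta_n(t)-\zeta(t)|>\frac{\log n}{A\sqrt n}\Big)\to1.$$

The upper bounds are uniform over bounded sets of initial states, and $\zeta$ is a Lipschitz function of $\zeta(0)$. Conditioning on the initial state in part 2 therefore recovers the theorem of [1]. Part 1 at $t=\infty$ justifies the interchange of limits. It also shows that the constant in Theorem 3.1 cannot be replaced by a quantity that vanishes for large lots.

### 3.3 The success probability

The probability that an admitted EV leaves fully charged is $P_s=\mathbb EC(\infty)/\mathbb EQ(\infty)$ [2, Section 3]. The denominator equals $\lambda(1-P_K)/\mu$, where $P_K$ is Erlang's blocking probability.

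**Proposition 3.3.** *Under the assumptions of Theorem 3.1,*
$$\Big|P_s-\frac{\mu\,\mathbb EX_2(\infty)}{\lambda(1-P_K)}\Big|\le\frac{2A(R)}N.$$
*In the regime of Section 3.2,*
$$P_s=\frac\nu{\mu+\nu}-\frac{\mu\nu}{(\mu+\nu)^2}\,\frac{\mathbb E(\hat U(\infty)-\beta)^+}{\sqrt n}+O(1/n).$$

## 4 Discussion and extensions

Theorem 3.1 covers underloaded, critically loaded and overloaded lots, and all intermediate cases, with one diffusion. It has three limitations. We assume exponential times. The constant is not uniform as $\nu/\mu\to\infty$, so the regime of long parking times in [2] is not covered. From an initial state far from equilibrium, the bound reaches constant order only after a time of order $\mu^{-1}\log\mathcal E(z_0)$.

The problem, raised in [1, 2], of computing the stationary law of $\zeta$ in closed form remains open. Proposition 3.3 shows that one expectation under that law determines the success probability up to $O(1/n)$.

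## 5 Proofs

Rescale time so that $\mu=1$, and put $\psi=\nu f$ and $\theta=\lambda-N$. Then
$$1\le N\le a\le\lambda,\qquad m=\psi(u^*)<N,\qquad u^*\ge N/(1+\nu).$$
In Sections 5.1–5.3, $\lesssim$ hides a constant that depends only on $R$. We write
$$w=\sqrt{1+\mathcal E},\qquad \varepsilon(\tau)=e^{-\tau}(\tau\wedge1)^{-1/2}.$$
For $u\ge0$, concavity gives $\psi(u)-m=\ell(u-u^*)$ with $0\le\ell\le m/u^*\le\nu$. Hence, on the state space,
$$|u-u^*|\lesssim\sqrt N\,w,\qquad|\psi(u)-m|\lesssim\frac m{\sqrt N}\,w\le\sqrt m\,w,\qquad|c-m|\le\sqrt m\,w.\tag{2}$$

### 5.1 Estimates for the diffusion

**Lemma 5.1.** *Equation (1) has a unique solution for every càdlàg driving path. On $[0,T]$, the solution is Lipschitz in the initial state and the driving path, in the supremum norm, with a constant depending only on $T$ and $R$. Two solutions with the same driving Brownian motion satisfy $|X(t)-X'(t)|\le e^{-t}|X(0)-X'(0)|$.*

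*Proof.* The one-dimensional reflection map is 2-Lipschitz and $b$ is Lipschitz. Picard iteration and Gronwall's inequality give the first two claims.

Let $D=X-X'$. Reflection only reduces $|D_1|$, so $|D_1(t)|\le e^{-t}|D_1(0)|$. Also
$$\dot D_2=\ell_t(D_1-D_2)-D_2\quad\text{for some }\ell_t\in[0,\nu].\tag{3}$$
Thus $e^tD_2$ moves towards $e^tD_1$, and never exceeds $|D(0)|$ in absolute value. ∎

The semigroup $P_t$ of $X$ is therefore a strict contraction for $d_W$, and $X$ has a stationary law with finite mean. The coupling shows that this law is unique and that $X(t)$ converges to it in $d_W$.

Fix a 1-Lipschitz $h$ and let $v(\tau,z)=P_\tau h(z)$. This function is continuous, and it is $C^{1,2}$ for $\tau>0$, $q<K$. To see this, solve the parabolic Dirichlet problem with data $v$ on a small interior cylinder [14, Chapter 3], and identify the solution with $v$ by Itô's formula. Hence
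$$v_\tau=av_{qq}+\theta v_q+m(v_{qc}+v_{cc})+b^\circ\cdot\nabla v,\qquad b^\circ=b-(\theta,0).\tag{4}$$
Note that $b^\circ(z^*)=0$.

**Lemma 5.2.** *For $\tau>0$ and $q<K$:*

(a) $|\nabla v|\lesssim e^{-\tau}$.

(b) $|v_{qc}|+|v_{cc}|\lesssim\varepsilon(\tau)/\sqrt m$.

(c) $|v_{qq}|\lesssim\varepsilon(\tau)\big(1+|z-z^*|/\sqrt N\big)/\sqrt N$.

(d) $v_q\to0$ *as* $q\uparrow K$. *If* $\theta>0$, *then* $|v_q|\lesssim\varepsilon(\tau)\sqrt{(K-q)/\theta}$.

*Proof.* Part (a) follows from Lemma 5.1. For $\tau>1$ we can write $v=P_1(P_{\tau-1}h)$, where $P_{\tau-1}h$ is $e^{1-\tau}$-Lipschitz. So we may assume $\tau\le1$.

*Part (b).* We first show that, for bounded measurable $\phi$,
$$\operatorname{Lip}(P_\tau\phi)\lesssim\|\phi\|_\infty/\sqrt{m\tau}.\tag{5}$$
Take $z=(q,c)$ and $z'=(q',c')$ with $q'\le q$, and let $\delta=|z-z'|$. Start $X$ at $z$. Let $X_1'$ start at $q'$ and follow the first equation of (1), with the same noise and an extra drift $\delta/\tau$, until it meets $X_1$. From then on put $X_1'=X_1$. The gap decreases at rate at least $\delta/\tau$, so they meet by time $\tau$. Put $X_2'(t)=X_2(t)+(c'-c)(1-t/\tau)$.

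Then $X'(\tau)=X(\tau)$, and $X'$ solves (1) with an adapted extra drift of size $\lesssim\delta/\tau$. Since $\Sigma\succeq m\,\mathrm{Id}$, Girsanov's theorem removes this drift at a relative entropy cost $\lesssim\delta^2/(m\tau)$. Pinsker's inequality gives (5).

Suppose that $h$ and $\psi$ are smooth, and put $\mathcal V=1+\psi'(q-c)\in[1,1+\nu]$. The path $X_1$ does not depend on $c$, so pathwise differentiation gives
$$v_c(\tau,z)=\mathbb E_z\Big[h_c(X(\tau))\exp\Big(-\int_0^\tau\mathcal V(X(s))\,ds\Big)\Big].$$
By the Markov property,
$$v_c(\tau)=P_\tau h_c-\int_0^\tau P_s\big(\mathcal V\,v_c(\tau-s)\big)\,ds.$$
Now (5) gives $\operatorname{Lip}(v_c(\tau))\lesssim(m\tau)^{-1/2}$. This is a bound on second differences of $v$. It survives uniform approximation of $h$ and $\psi$ by their mollifications, which proves (b).

*Part (d).* Drive two solutions, started at $(q,c)$ and $(q+\delta,c)$, by the same noise. Their first coordinates agree from the time $\sigma$ at which the lower one hits $K$. By (3),
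$$|v_q|\le\mathbb P(\sigma>\tau)+\nu\,\mathbb E(\sigma\wedge\tau)\lesssim\mathbb E(\sigma\wedge\tau)/\tau.$$
This tends to $0$ as $q\uparrow K$. If $\theta>0$, the drift of $X_1$ is at least $\theta$, so $\mathbb E\sigma\le(K-q)/\theta$. Now use $\min\{1,x\}\le\sqrt x$.

*Part (c).* By (4), (a), (b) and $m\le N\le a$, it suffices to show that
$$|v_\tau-\theta v_q|\lesssim\sqrt{a/\tau}+|z-z^*|.\tag{6}$$
Start $X$ at $z$ and write $(y,x)=X-z^*$. Let $\|\cdot\|$ be the supremum norm on $[0,\tau]$, and put $S=|z-z^*|+\|B\|/\tau$. Then $\mathbb ES$ is bounded by a constant times the right side of (6).

The constant path $z^*$ solves (1) without noise, so $\|X-z^*\|\lesssim S$. Let $\Gamma$ be the reflection map at the upper barrier $K-N$. Then
$$y=\Gamma\big(y_0+\theta t+I(t)\big),\qquad I(t)=B_1(t)-\int_0^ty,\qquad\|I\|\lesssim\tau S.$$

Fix $\delta\in(0,\tau)$, and put $\rho=1+\delta/\tau$ and $S'=S+\theta\delta$. Let $X'=z^*+(y',x')$ solve (1) from $(q-\theta\delta,c)$, with drift $\rho b$ and noise $\sqrt\rho B$. By Brownian scaling,
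$$\mathbb Eh(X'(\tau))=v(\tau+\delta,q-\theta\delta,c).$$
Define the intermediate path $\bar y=\Gamma(y_0-\theta\delta+\rho\theta t+I(t))$. We claim that
$$|\bar y(\tau)-y(\tau)|+\int_0^\tau|\bar y-y|\lesssim\delta S'.\tag{7}$$
If $\theta=0$, then $\bar y=y$. Otherwise $K=N$ and
$$y(t)=\min\Big\{y_0+\theta t+I(t),\ \min_{s\le t}\big[\theta(t-s)+I(t)-I(s)\big]\Big\}.$$
The same formula holds for $\bar y$, with $y_0-\theta\delta$ and $\rho\theta$ in place of $y_0$ and $\theta$.

The second entries of these minima are nonpositive. A minimizing $s$ for $y$ satisfies $\theta(t-s)\le2\|I\|$, so the second entries differ by at most $2(\rho-1)\|I\|\lesssim\delta S$. The first entries differ by $\theta\delta(1-t/\tau)$, which vanishes at $t=\tau$. They are both nonnegative, and so play no role, once $\theta t\ge|y_0|+\theta\delta+\|I\|$. This proves (7).

Next, $y'=\Gamma(y_0-\theta\delta+\rho\theta t+I'(t))$, where $I'(t)=\sqrt\rho B_1(t)-\rho\int_0^ty'$. By (7),
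$$|I'(t)-I(t)|\lesssim\delta S'+\int_0^t|y'-\bar y|.$$
Gronwall's inequality gives $\|y'-\bar y\|\lesssim\delta S'$, so (7) also holds with $y'$ in place of $\bar y$. Finally,
$$|x'(t)-x(t)|\lesssim\delta S+\int_0^t\big(|y'-y|+|x'-x|\big).$$
Therefore $|X'(\tau)-X(\tau)|\lesssim\delta S'$. Taking expectations, dividing by $\delta$ and letting $\delta\downarrow0$ gives (6). ∎

In particular, $\nabla v(\tau,\cdot)$ is locally Lipschitz up to the boundary, and $v_q=0$ there.

### 5.2 Estimates for the Markov chain

Let $G$ be the generator of $Z$, and let $\Delta\phi(q,c)=\phi(q,c+1)-\phi(q,c)$. Define $\omega(s)\ge1$ by
$$\omega(s)^2=\sup\{\mathbb Ew(Z(r))^2:(s-1)^+\le r\le s\}.$$

**Lemma 5.3.** *We have $\omega(s)^2\lesssim1+e^{-s}\mathcal E(z_0)$.*

*Proof.* Put $y=q-N$ and $x=c-m$. We have
$$\lambda1_{\{q<K\}}(2y+1)\le N(2y+1),$$
as one checks separately for $\lambda\le K$ and $\lambda>K$. Hence
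$$Gy^2\le-2y^2+y+2N\le-\tfrac32y^2+3N.$$
Using $\psi(u)=m+\ell(y-x)$,
$$Gx^2=-2x^2+2\ell x(y-x)+2m+(1-\ell)x+\ell y.$$
Since $c$ is a nonnegative integer, $|x|\le x^2+m$. (If $|x|<1$, then either $c=0$ and $|x|=m$, or $m\ge1-|x|$.) It follows that
$$Gx^2\le-x^2+\ell(y^2+y)+(3+\nu)m.$$
As $\ell\lesssim m/N$, these two drift inequalities bound the first two terms of $\mathcal E$.

For the third term, let $\gamma>0$. Couple $Q$ monotonically with a copy $Q'$ started at $K$. The gap decreases by one at a rate at least equal to its size, so its mean is at most $e^{-s}(K-q_0)$. The variable $K-Q'(s)$ is stochastically dominated by a stationary M/M/1 queue with load $N/\lambda$, whose mean is $N/\theta$. Finally, $\gamma N/\theta\le1$. ∎

The next lemma replaces bounds on third derivatives. We write $\|\phi\|_s=(\mathbb E\phi(Z(s))^2)^{1/2}$.

**Lemma 5.4.** *For $s>0$ and any function $\phi$ on $\{q\le K\}\cap\mathbb Z^2$,*
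$$|\mathbb EG\phi(Z(s))|\lesssim\omega(s)\sqrt{\frac\lambda{s\wedge1}}\ \|\phi\|_s,\tag{8}$$
$$|\mathbb E\Delta\phi(Z(s))|\lesssim\omega(s)\,\frac{\|\phi\|_s+\|\Delta\phi\|_s}{\sqrt{m(s\wedge1)}}.\tag{9}$$

*Proof.* Restart the chain at time $(s-1)^+$. We may then assume that $s\le1$, with a random initial state. Write $\omega=\omega(s)$ and $\phi_r=e^{(s-r)G}\phi$, so that $\phi_r(Z(r))$ is a martingale.

Let $\mathcal M$ be the compensated count of all jumps. Computing the covariation gives
$$\mathbb E[\phi(Z(s))\mathcal M(s)]=\int_0^s\mathbb EG\phi_r(Z(r))\,dr=s\,\mathbb EG\phi(Z(s)).$$
The total jump rate is at most $\lambda+(1+\nu)q\lesssim\lambda w$, so $\mathbb E\mathcal M(s)^2\lesssim\lambda\omega s$. Cauchy–Schwarz gives (8).

For (9), put $D_r=\Delta\phi_r$ on the states with $u\ge1$. On these states, direct computation gives
$$\begin{aligned}\Delta G\phi_r(q,c)={}&\lambda1_{\{q<K\}}\big[D_r(q+1,c)-D_r(q,c)\big]+\psi(u-1)D_r(q,c+1)\\&+(u-1)D_r(q-1,c)+cD_r(q-1,c-1)-(\psi(u)+q)D_r(q,c).\end{aligned}\tag{10}$$
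Define the bounded quantities
$$V(u)=\big(1+\psi(u)-\psi(u-1)\big)1_{\{u\ge1\}},\qquad\alpha_r=\frac{1+rV(U(r-))}s.$$
We construct a weight $\Lambda$ with $\Lambda(0)=0$. Between jumps of $Z$ it grows at rate $\alpha_r\psi(U(r))/m$. At a jump from a state with $u$ uncharged EVs, it is multiplied by

- $\psi(u-1)/\psi(u)$ at an end of charging;
- $(u-1)/u$ at an uncharged departure;
- $1$ at any other jump.

Then $\Lambda$ is bounded, and it vanishes whenever $U=0$.

By (10), the expected effect of the jumps on $\Lambda(r)D_r(Z(r))$ is $\Lambda\,\Delta G\phi_r$ per unit time. This cancels the term $\Lambda\,\partial_rD_r$. Let $\mathcal M_1$ be the compensated count of ends of charging. We obtain
$$\begin{aligned}\mathbb E[\Lambda(s)\Delta\phi(Z(s))]&=\mathbb E\int_0^s\frac{\alpha_r}m\,\psi(U(r))\,D_r(Z(r))\,dr\\&=\mathbb E\Big[\phi(Z(s))\int_0^s\frac{\alpha_r}m\,d\mathcal M_1(r)\Big].\end{aligned}\tag{11}$$
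By (2), the stochastic integral has variance $\lesssim\omega/(ms)$.

It remains to show that $\Lambda(s)$ is close to $1$. Put $e(r)=\Lambda(r)-r/s$. The relative decreases of $\Lambda$ have total intensity $V(u)$. By the choice of $\alpha$, the drift of $e$ is therefore
$$\alpha_r\big(\psi(U)/m-1\big)-V(U)\,e.$$
By concavity, each relative decrease is at most $1/u$. So the quadratic variation of $e$ has intensity at most
$$\frac{\Lambda^2V(U)}{U\vee1}\le2V(U)e^2+\frac{2V(U)}{U\vee1}.$$
Consequently,
$$\frac d{dr}\mathbb Ee^2\le\frac{\mathbb Ee^2}s+s\,\mathbb E\Big[\alpha_r^2\Big(\frac{\psi(U)}m-1\Big)^2\Big]+2\,\mathbb E\frac{V(U)}{U\vee1}.$$
We have $1/(u\vee1)\le2/u^*+4(u-u^*)^2/(u^*)^2$. By (2), the last two terms are thus $\lesssim\omega^2/(Ns)$. Gronwall's inequality gives $\mathbb E(\Lambda(s)-1)^2\lesssim\omega^2/N$. Together with (11), Cauchy–Schwarz and $ms\le N$, this proves (9). ∎

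### 5.3 Proof of Theorem 3.1

The choice of $a$ makes a local average of the operator $\mathcal L\phi=a\phi''+\theta\phi'$ exactly equal to a birth–death generator, including at the boundary.

**Lemma 5.5.** *There are $p\in(0,1)$ and probability densities $k$ on $[-1,1]$ and $k^\partial$ on $[-1,p]$ such that, for every $\phi$ with a Lipschitz derivative,*
$$\int k\,\mathcal L\phi=\lambda\big(\phi(1)-\phi(0)\big)+N\big(\phi(-1)-\phi(0)\big),$$
$$\int k^\partial\mathcal L\phi=N\big(\phi(-1)-\phi(0)\big)\qquad\text{if }\phi'(p)=0.$$
*Moreover, $0\le\int yk(y)\,dy\le\theta/(2\lambda)$.*

*Proof.* If $\theta=0$, let $k(y)=1-|y|$. Otherwise let
$$k(y)=\frac{\lambda e^{\gamma y}-N}\theta\ \text{ on }[-1,0],\qquad k(y)=\frac{\lambda-Ne^{\gamma y}}\theta\ \text{ on }[0,1].$$
Then $k(\pm1)=0$, $k(0)=1$, and $k(y)+k(y-1)=1$ on $[0,1]$. So $k$ has mass one.

Let $k^\partial=k$ on $[-1,0]$ and $k^\partial(y)=e^{\gamma y}$ on $[0,p]$, where $p$ is chosen to give mass one. Since $0<\int_0^1k<1$, we have $p\in(0,1)$.

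Because $a\gamma=\theta$, the function $\theta k-ak'$ equals $-N$ on $(-1,0)$ and $\lambda$ on $(0,1)$. The corresponding expression for $k^\partial$ vanishes on $(0,p)$. Integration by parts gives both identities.

The mean of $k$ is $\int_0^1k-\frac12$. On $[0,1]$ we have $ye^{-\gamma}\le1-k(y)\le y$. Since $1-e^{-\gamma}=\theta/\lambda$, the last claim follows. ∎

Let $k_q=k$ for $q<K$ and $k_K=k^\partial$. For integers $q\le K$, define
$$\mathcal K\phi(q,c)=\int k_q(y)\,\phi(q-p+y,c)\,dy.$$
With $\tau>0$ fixed and suppressed from the notation, put
$$g(q,c)=\int_0^1v(q,c+r)\,dr,\qquad F(q,c)=g(q-p,c),\qquad\bar F=\mathcal Kg.$$
All averages below involve only points within a bounded distance of the current state $z$. At such points, Lemma 5.2 bounds $|v_{qq}|$ by a constant times $\varepsilon(\tau)w(z)/\sqrt N$. It bounds all second derivatives by a constant times $\varepsilon(\tau)w(z)/\sqrt m$.

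*Step 1: the averaging error.* We claim that
$$|\bar F-F|\lesssim\varepsilon(\tau)\,w/\sqrt\lambda.\tag{12}$$
If $\lambda>2N$, then $\theta>\lambda/2$ and $\gamma>\log2$, and (12) follows directly from Lemma 5.2(d).

If $\lambda\le2N$, expand $g$ to second order in $q$. The second-order term is $\lesssim\varepsilon w/\sqrt N\lesssim\varepsilon w/\sqrt\lambda$. For $q=K$, the first-order term obeys the same bound, since $g_q$ vanishes on the boundary. For $q<K$, the first-order term is zero if $\theta=0$. Otherwise, Lemmas 5.5 and 5.2(d) and the inequality $\theta\le\gamma\lambda$ bound it by a constant times
$$\frac\theta\lambda\,\varepsilon\sqrt{\frac{K-q+1}\theta}\le\varepsilon\sqrt{\frac{\gamma(K-q+1)}\lambda}\lesssim\frac{\varepsilon w}{\sqrt\lambda}.$$

*Step 2: comparing the generators.* Let $(r_1^*,r_2^*,r_3^*)=(m,u^*,m)$ be the equilibrium rates. Then $\sum_{i=1}^3(r_i-r_i^*)\xi_i=b^\circ$, and
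$$\begin{aligned}GF(z)={}&\lambda1_{\{q<K\}}\big[F(q+1,c)-F(z)\big]+N\big[F(q-1,c)-F(z)\big]\\&+m\,\Delta\big[F(q,c)-F(q-1,c-1)\big]+\sum_{i=1}^3(r_i-r_i^*)\big[F(z+\xi_i)-F(z)\big].\end{aligned}$$
By Lemma 5.5, the first line equals $\mathcal K(ag_{qq}+\theta g_q)$. Also $g_{qc}+g_{cc}=\Delta(v_q+v_c)$. Average (4) in $c$, apply $\mathcal K$, and subtract. This gives
$$GF-\partial_\tau\bar F=m\,\Delta H+\mathcal R,\tag{13}$$
where
$$H=F(q,c)-F(q-1,c-1)-\mathcal K(v_q+v_c),$$
$$\mathcal R=\sum_{i=1}^3(r_i-r_i^*)\big[F(z+\xi_i)-F(z)-\xi_i\cdot\mathcal K\nabla g\big]+O(e^{-\tau}).$$
The $O(e^{-\tau})$ term comes from replacing $b^\circ$ by $b^\circ(z)$ inside the average, using Lemma 5.2(a).

The function $H$ is the difference of two local averages of $v_q+v_c$. Hence
$$|H|+|\Delta H|\lesssim\varepsilon w/\sqrt m.\tag{14}$$
In $\mathcal R$, the brackets for $i=1,3$ are $\lesssim\varepsilon w/\sqrt m$. The bracket for $i=2$ involves only $g_{qq}$, so it is $\lesssim\varepsilon w/\sqrt N$. By (2),
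$$|\mathcal R|\lesssim\varepsilon w^2.\tag{15}$$

*Step 3: integrating in time.* Let $\Phi(s)=\mathbb E\bar F(t-s,Z(s))$. This function is continuous on $[0,t]$. It is differentiable on $(0,t)$, because the state space is finite and $v_\tau$ is locally bounded up to the boundary. By Lemma 5.2(a),
$$|\Phi(0)-\mathbb Eh(X(t))|+|\Phi(t)-\mathbb Eh(Z(t))|\lesssim1.$$
By (13), with $\tau=t-s$,
$$\Phi'(s)=\mathbb E\big[G(\bar F-F)+m\,\Delta H+\mathcal R\big](Z(s)).$$
Bound the first term by (8) and (12), the second by (9) and (14), and the third by (15). With Lemma 5.3, this gives
$$|\Phi'(s)|\lesssim\frac{\varepsilon(t-s)\,\omega(s)^2}{\sqrt{s\wedge1}}\lesssim\frac{e^{-(t-s)}+e^{-t}\mathcal E(z_0)}{\sqrt{(s\wedge1)\,((t-s)\wedge1)}}.$$
The integral over $(0,t)$ is $\lesssim1+(1+t)e^{-t}\mathcal E(z_0)$, which is the first claim. Letting $t\to\infty$ gives the second. ∎

### 5.4 Proof of Theorem 3.2

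Constants may now depend on the fixed data of the theorem. Let
$$X^\circ=\big(\lambda_n+\sqrt n\,\hat Q,\ n\nu+\sqrt n\,(\hat Q-\hat U)\big).$$
The chain $Z$ is the same affine function of $\zeta_n$. The process $X^\circ$ solves (1) with barrier $K^\circ=\lambda_n+\kappa\sqrt n$, power limit $n+\beta\sqrt n$, and covariance matrix
$$\Sigma^\circ=n\begin{pmatrix}2(1+\nu)&\nu\\\nu&2\nu\end{pmatrix}.$$
After translation by $(K_n-K^\circ,0)=O(1)$, it has the same barrier as $X$, and its drift differs from $b$ by $O(1)$ uniformly.

*Part 1.* Both $N$ and $a$ equal $\lambda_n+O(\sqrt n)$. Also $m=n\nu+O(\sqrt n)$ and $\gamma=O(n^{-1/2})$. Hence $\mathcal E(z_0)=O(1)$ and $\Sigma^{1/2}-(\Sigma^\circ)^{1/2}=O(1)$.

Drive $X$ and $X^\circ$ by the same standard Brownian motion. By Lemma 5.1, each unit of time adds $O(1)$ to the expected distance between them, while the earlier distance contracts by a factor $e^{-1}$. So $\sup_t\mathbb E|X(t)-X^\circ(t)|=O(1)$. Theorem 3.1 now gives the upper bound.

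For the lower bound, let $h_n$ be the distance from the second coordinate to the lattice of mesh $n^{-1/2}$ that carries the second coordinate of $\zeta_n$. Then $h_n(\zeta_n(t))=0$. For $t\in(0,\infty]$, the reflected Ornstein–Uhlenbeck variable $\hat Q(t)$ has a density. Approximating this density by step functions gives $\sqrt n\,\mathbb Eh_n(\zeta(t))\to1/4$.

*Part 2, upper bound.* Put $(r_0^\circ,\dots,r_3^\circ)=(\lambda_n,n\nu,n,n\nu)$, so that $\sum_ir_i^\circ\xi_i\xi_i^{\mathsf T}=\Sigma^\circ$. Extend $r_i$ to the half-plane by the formulas of Section 2, and let $\tilde r_i$ be $r_i$ truncated to $[r_i^\circ/2,\,2r_i^\circ]$.

Take independent standard Brownian motions $W_0,\dots,W_3$, and drive $X^\circ$ by $\sum_i\xi_i\sqrt{r_i^\circ}\,W_i$. Let $X^\sharp$ solve (1) from $z_0$ with noise $\sum_i\xi_i\int\sqrt{\tilde r_i(X^\sharp)}\,dW_i$. The coefficients are Lipschitz, so a strong solution exists. Each estimate below holds on $[0,T]$ outside an event of probability $O(1/n)$.

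The exponential martingale inequality and Lemma 5.1 give $|X^\sharp-z^*|\lesssim\sqrt{n\log n}$. So the truncation is inactive for large $n$, and $|\sqrt{\tilde r_i(X^\sharp)}-\sqrt{r_i^\circ}|\lesssim\sqrt{\log n}$. The same two tools then give
$$\sup_{t\le T}|X^\sharp-X^\circ|\lesssim\log n.$$

By Knight's theorem, there are independent standard Brownian motions $\tilde W_i$ with
$$\int_0^t\sqrt{\tilde r_i(X^\sharp)}\,dW_i=\tilde W_i\Big(\int_0^t\tilde r_i(X^\sharp)\,ds\Big).$$
The Komlós–Major–Tusnády theorem [15, Section 7.5] couples a standard Brownian motion $\tilde W$ with a unit Poisson process $\Pi$ so that, for an absolute constant $A_0$ and all $V\ge2$, $x>0$,
$$\mathbb P\Big(\sup_{s\le V}|\Pi(s)-s-\tilde W(s)|>A_0\log V+x\Big)\le A_0e^{-x/A_0}.$$
Attach such a process $\Pi_i$ to each $\tilde W_i$, using independent auxiliary randomness. The $\Pi_i$ are then independent. Construct the chain by
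$$Z(t)=z_0+\sum_i\xi_i\,\Pi_i\Big(\int_0^tr_i(Z(s))\,ds\Big)-(L(t),0),$$
where $L$ counts the blocked arrivals. Since $K_n$ is an integer, $Z$ solves (1) with the compensated Poisson terms as its driving path.

Let $D=\sup_{t\le T}|Z-X^\sharp|$. All the clocks are $O(n)$, and corresponding clocks of $Z$ and $X^\sharp$ differ by $O(D)$. A union bound over integer intervals gives
$$|\tilde W_i(s)-\tilde W_i(s')|\lesssim\sqrt{(1+|s-s'|)\log n}$$
for all $s,s'$ in the range of the clocks. By Lemma 5.1,
$$D\lesssim\log n+\sqrt{(1+D)\log n}.$$
Hence $D\lesssim\log n$, as required.

*Part 2, lower bound.* Fix a small $\eta>0$, and put $J=\lfloor\eta\log n\rfloor$ and $l=\eta^3n^{-1}\log n$. Divide $[0,T]$ into $\lfloor T/l\rfloor$ intervals of length $l$, discarding the remainder. Call an interval a *burst* if it contains exactly $J$ ends of charging and no other jump.

The total jump rate is at most $A_1n$ for some constant $A_1$. From a state with $u\ge n/2$, and for large $n$, the next interval is a burst with probability at least
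$$e^{-A_1nl}\,\frac{(\nu nl/4)^J}{J!}\ge n^{-A_1\eta^3-\eta\log(4/(\nu\eta^2))}\ge n^{-1/2},$$
provided $\eta$ is small. By the upper bound, $U\ge n/2$ throughout $[0,T]$ with probability tending to one. Since $(1-n^{-1/2})^{\lfloor T/l\rfloor}\to0$, the Markov property shows that a burst occurs with probability tending to one.

On each interval, the noise increment of $X_2^\circ$ is Gaussian with variance $2\nu\eta^3\log n$. With probability tending to one, all these increments are at most $\sqrt{8\nu}\,\eta^{3/2}\log n$ in absolute value, and the drift contributes $o(1)$ on every interval. For small $\eta$, the total is less than $\frac13\eta\log n$.

Each of these two events concerns one process only, so under any coupling both hold with probability tending to one. At one endpoint of a burst we then have $|C-X_2^\circ|\ge\frac14\eta\log n$. Since $|C-X_2^\circ|\le2\sqrt n\,|\zeta_n-\zeta|$, the claim follows. ∎

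### 5.5 Proof of Proposition 3.3

Detailed balance between the states $K-1$ and $K$ of $Q$ gives $P_K\le\lambda/(\lambda+K)$. So $\mathbb EQ(\infty)\ge\lambda K/(\lambda+K)\ge N/2$, and the first claim follows from Theorem 3.1.

For the second claim, flow balance gives $\mathbb EC(\infty)=\nu\,\mathbb E\min\{U(\infty),M_n\}$. Substituting $U=Q-C$ yields
$$P_s=\frac\nu{1+\nu}\Big(1-\frac{\mathbb E(U(\infty)-M_n)^+}{\mathbb EQ(\infty)}\Big).$$
By Theorem 3.2, the numerator is $\sqrt n\,\mathbb E(\hat U(\infty)-\beta)^++O(1)$ and the denominator is $n(1+\nu)+O(\sqrt n)$. Restoring $\mu$ gives the stated expansion. ∎
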